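# Online Stochastic Optimization with Noisy Profits: One Offline Optimization per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online algorithms that sample the future and solve the samples offline. Bent, Van Hentenryck, and Upfal analyzed such an algorithm with order $K\log(nK)$ optimizations per step, for $n$ steps and $K$ decisions per step. Its loss consists of an anticipatory gap $G$ and a sampling error. We bound the sampling error by a multiple of $G$. Assume that profits carry fresh noise whose density decays at rate at most $\lambda$, that relative values of decisions vary by at most $B$ across samples, and let $\kappa=\lambda B$. Then one optimization per step gives expected loss at most $(2+\kappa)G$, for all $n$ and $K$. When one request is served per step, $e^{O(\kappa)}O(1/\varepsilon)$ expected optimizations give $(1+\varepsilon)G$, and the best factor achievable by a black-box algorithm with $\mathcal O$ expected optimizations per step is $\Theta(1+\kappa/\log(2\mathcal O))$. Without noise, $(1+\varepsilon)G$ is attainable at a cost independent of $n$ if all decisions but one have expected local loss bounded away from zero.

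## 1 Introduction

Dispatching, reservation, and routing systems must commit to decisions before their demand is known. They often have a simulator for that demand and a solver for the deterministic problem. The solver is slow, so the number of calls it receives per decision determines whether an algorithm can be used.

Bent, Van Hentenryck, and Upfal [5] analyzed the expectation algorithm E, which evaluates each of the $K$ decisions on $m$ samples. They concluded that order $K\log(nK)$ optimizations per step give an $o(1)$ expected loss against the offline optimum. They also observed that no comparable result holds in general for the consensus algorithm, which solves each sample once.

The first conclusion needs a correction. Suppose that every second step brings a unit profit, available after only one of two preceding choices, as determined by a fair coin. Every online algorithm then loses $n/4$. Mercier and Van Hentenryck [17] identified the missing term, the *anticipatory gap* $G$. Their analysis, like the later one of Besbes, Kanoria, and Kumar [6], adds a sampling error at each step, so the number of samples grows with the horizon. Each sample is also solved once per decision. When $k$ requests out of a set $R$ are served together, there may be $|R|^k$ decisions.

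This paper removes both dependencies when profits are noisy, by charging the sampling error to $G$. The table summarizes the upper bounds. All rows assume that relative values vary by at most $B$ across samples. The parameter $\lambda$ measures the smoothness of the noise (Definition 2), and $\kappa=\lambda B$.

| Algorithm | Further assumption | Expected optimizations per step | Expected loss |
|---|---|---|---|
| E [5, 17] | inferior decisions are worse by $\Omega(B)$, and $B=O(1)$ | $O(K\log(nK))$ | $G+o(1)$ |
| $\mathrm C_1$ | smooth noise | exactly $1$ | $(2+\kappa)G$ |
| PE | smooth noise | $O(ke^\kappa+(1+\kappa)^2e^{2\kappa}/\varepsilon)$ | $(1+\varepsilon)G$ |
| CH | smooth noise, $1\le j\le\kappa$ | $O(ke^{2j})$ | $(8+6\kappa/j)G$ |
| RE | all decisions but one have expected local loss $\Omega(B)$ | $O(kK+K\varepsilon^{-2}\log(4K/\varepsilon))$ | $(1+\varepsilon)G$ |

The constraints are otherwise arbitrary, and requests may be correlated over time. A black-box lower bound shows that, for $k=1$, the trade-off between time and loss is optimal up to a constant factor for every budget. It also shows that, without noise, no budget independent of $K$ can guarantee a loss proportional to $G$.

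Section 2 describes the framework and Section 3 the algorithms. Section 4 proves the main theorem and Section 5 the lower bound. Section 6 treats profits without noise, and Section 7 gives an application. Sections 8 and 9 discuss related work and conclude.

## 2 The Online Stochastic Framework

*The Offline Problem.* There are $n$ steps, and the input of step $t$ is a pair $(Y_t,Z_t)$ with $Z_t\in\mathbb R^d$. The data $Y_1,\dots,Y_t$ and the earlier decisions determine a nonempty set $A_t$ of at most $K$ feasible decisions and a base profit $w_t:A_t\to\mathbb R$. A decision is a $k$-tuple, for instance one request for each of $k$ vehicles. It is identified with a vector of $\mathbb R^d$, for instance the incidence vector of its vehicle–request pairs. Decision $x$ earns
$$w_t(x)+\langle Z_t,x\rangle .$$
The goal is to maximize the total profit $W$. We assume that the maximum, over feasible sequences, of $\sum_t(|w_t(x_t)|+|\langle Z_t,x_t\rangle|)$ is integrable. The case $Z_t=0$ contains the framework of [5].

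*The Online Problem.* The pair $(Y_t,Z_t)$ is revealed just before decision $t$. The process $(Y_t)$ has an arbitrary law that does not depend on the decisions. The noise vectors $Z_t$ are independent of each other and of $(Y_t)$. At step $t$, the algorithm can draw independent *scenarios* $\xi$, which are samples of all later inputs given the past.

Let $\mathcal F_t$ be the history up to and including $Y_t$, but excluding $Z_t$. For $x\in A_t$, let $Q_\xi(x)$ be $w_t(x)$ plus the best profit obtainable after step $t$ if $x$ is chosen and $\xi$ occurs. Write
$$V_\xi(x)=Q_\xi(x)+\langle Z_t,x\rangle,\qquad \mu(x)=\mathbf E[Q_\xi(x)\mid\mathcal F_t].$$
Given $\mathcal F_t$, the function $Q_\xi$ is independent of $Z_t$.

*Time Constraints.* One *optimization* takes a scenario $\xi$ and returns an exact maximizer of $V_\xi$ and its value. Each component of the current decision may be restricted to a subset, and infeasibility is reported. In particular, one optimization evaluates $V_\xi(x)$, as algorithm E requires.

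*Properties of the Instances.* For a function $v$ on a finite set, let $\operatorname{osc}(v)=\max v-\min v$.

**Definition 1 (Bounded Instance).** An instance is *$B$-bounded*, for $B>0$, if at every history $\operatorname{osc}(Q_\xi-Q_{\xi'})\le B$ for all scenarios $\xi,\xi'$.

Since $\operatorname{osc}$ is a seminorm, the bound persists when either function is replaced by an average over scenarios or by $\mu$. The values $Q_\xi(x)$ themselves may be arbitrarily large.

**Definition 2 (Smooth Instance).** An instance is *$\lambda$-smooth*, for $\lambda>0$, if each $Z_t$ has a density $p$ and, at every history, each $x\in A_t$ has a direction $u_x$ such that
$$\langle u_x,x-y\rangle\ge1\quad(y\in A_t\setminus\{x\}),\qquad p(z+su_x)\ge e^{-\lambda s}p(z)\quad(z\in\mathbb R^d,\ s\ge0).$$

Informally, giving a decision an extra advantage $s$ costs a factor of at most $e^{\lambda s}$ in density. Here are two examples with independent noise coordinates of scale $\beta$.

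- Decisions are 0/1 vectors with exactly $k$ ones, and the noise is exponential, Gumbel, Laplace, or logistic. Take $u_x=x$ and $\lambda=k/\beta$.
- Decisions are arbitrary 0/1 vectors, and the noise is Laplace or logistic. Take $u_x=2x-\mathbf 1$ and $\lambda=d/\beta$.

Gaussian and uniform noise do not satisfy the definition. Neither does a weight that is drawn once and kept while a request waits, since the noise must be fresh. Section 6 does not use smoothness.

## 3 Online Stochastic Algorithms under Time Constraints

The algorithms differ only in how they choose the decision of a step.

**Definition 3 (Local Loss).** The local loss of $x\in A_t$ in scenario $\xi$ is $\ell(x,\xi)=\max_yV_\xi(y)-V_\xi(x)$.

*Consensus with One Sample* ($\mathrm C_1$): This is the consensus algorithm of [5] with the smallest possible budget.

```
CHOOSEDECISION-C1
1  ξ ← GETSAMPLE
2  return a maximizer of V_ξ
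```

*Shortlists:* The other algorithms use $\mathrm{SHORTLIST}(\xi,\theta)=\{x:\ell(x,\xi)\le\theta\}$. Lawler's method [15] computes such a list $L$ with at most $1+k|L|$ optimizations. It maintains a partition of the unlisted tuples into product sets and solves each part once. Whenever the best tuple $x$ of a part $P_1\times\dots\times P_k$ is within $\theta$ of the optimum, it lists $x$ and replaces the part by the $k$ sets
$$\{x_1\}\times\dots\times\{x_{i-1}\}\times(P_i\setminus\{x_i\})\times P_{i+1}\times\dots\times P_k .$$

*Pruned Expectation* (PE): This algorithm runs E on a shortlist. Algorithm E itself is the version with $L=A_t$.

```
CHOOSEDECISION-PE(m)
1  ξ0 ← GETSAMPLE;  L ← SHORTLIST(ξ0, B)
2  draw new scenarios ξ1, ..., ξm
3  return argmax(x ∈ L) V_ξ1(x) + ... + V_ξm(x)
```

*Challenge* (CH): This algorithm keeps the decision of $\mathrm C_1$ unless a shortlisted rival is clearly better. It uses median elimination [12]. Given $N$ distributions on $[0,1]$ and $\alpha,\eta\in(0,1/2]$, that procedure draws $O(N\alpha^{-2}\log(1/\eta))$ samples. With probability at least $1-\eta$, it returns a distribution whose mean is within $\alpha$ of the smallest.

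For $1\le j\le\kappa$, set $\theta=j/\lambda\le B$ and $b=B/j$. Let $m$ be the least integer with $m\ge2j$ and $me^{-m/(2j^2)}\le1/j$, so that $m=O(j^2\log(2j))$.

```
CHOOSEDECISION-CH(j)
1  ξ0 ← GETSAMPLE;  x0 ← a maximizer of V_ξ0;  L ← SHORTLIST(ξ0, θ)
2  y ← median elimination on ℓ(x,·)/(2B), x ∈ L, with α = η = 1/(2j)
3  draw new scenarios ξ1, ..., ξm
4  if the average of V_ξi(y) − V_ξi(x0) exceeds b
5     then return y  else return x0
```

## 4 Theoretical Analysis

This section first splits the loss into the anticipatory gap and a sampling error. It then shows that, with one sample, these two terms are the same divergence taken in opposite orders, and that smoothness makes this divergence nearly symmetric.

*Expected Loss.* Let $a_1,\dots,a_n$ be the decisions of an online algorithm and let $\Omega$ be an optimal offline solution. The expected loss is $\mathrm{Loss}=\mathbf E[W(\Omega)-W(a_1,\dots,a_n)]$.

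**Definition 4 (Anticipatory Gap).** The expected local loss of $x$ is $\Delta_t(x)=\mathbf E[\ell(x,\xi)\mid\mathcal F_t,Z_t]$. Let
$$g_t=\min_{x\in A_t}\Delta_t(x),\qquad \delta_t(x)=\Delta_t(x)-g_t,\qquad G=\sum_{t=1}^n\mathbf E[g_t].$$

The gap $G$ is measured along the run of the algorithm. It is at most the global anticipatory gap of [17], which is the expected maximum of $\sum_tg_t$ over all decision sequences and does not depend on the algorithm. All upper bounds below therefore hold for that quantity too. The next identity is known [5, 17, 20].

**Lemma 1.** *Every online algorithm satisfies $\mathrm{Loss}=G+\sum_t\mathbf E[\delta_t(a_t)]$.*

*Proof.* Let $O_t$ be the best total profit on the true input among solutions that start with $a_1,\dots,a_{t-1}$. Then $O_1=W(\Omega)$, and $O_{n+1}$ is the profit of the algorithm. The difference $O_t-O_{t+1}$ is the local loss of $a_t$ in the true future. Given $(\mathcal F_t,Z_t)$, that future is independent of $a_t$ and has the law of a scenario. Hence $\mathbf E[O_t-O_{t+1}]=\mathbf E[\Delta_t(a_t)]$. Summing over $t$ gives the result. $\square$

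*Notations.* Fix a step and a history $\mathcal F_t$, and drop the index $t$. Until Theorem 1, all expectations are conditional on this history. For $f:A\to\mathbb R$, let $x_f(z)$ maximize $f(x)+\langle z,x\rangle$, and let
$$r_f(x,z)=\max_y\{f(y)+\langle z,y\rangle\}-f(x)-\langle z,x\rangle .$$
Thus $\ell(x,\xi)=r_{Q_\xi}(x,Z)$ and $\delta(x)=r_\mu(x,Z)$, and $x^*=x_\mu(Z)$ minimizes $\Delta$. The definition gives
$$|r_f(x,z)-r_h(x,z)|\le\operatorname{osc}(f-h).\tag{1}$$
In particular, in a $B$-bounded instance, the local losses on a shortlist with $\theta\le B$ lie in $[0,2B]$, as algorithm CH requires.

The cost of optimizing $h$ when the true objective is $f$ is
$$D(f,h)=\mathbf E_Z\big[r_f(x_h(Z),Z)\big].$$
Since $g=\Delta(x^*)$, the average gap of the step is
$$\bar g:=\mathbf E_Z[g]=\mathbf E_\xi[D(Q_\xi,\mu)].\tag{2}$$
The sampling error of $\mathrm C_1$ is $\mathbf E_\xi[D(\mu,Q_\xi)]$.

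For the rest of this section, the instance is $\lambda$-smooth. Ties then occur only on finitely many hyperplanes, so $x_f(Z)$ is almost surely unique.

*Bounding Expected Local Losses.* The following lemma is the central step. Its constant does not involve the number of decisions.

**Lemma 2.** *For all $f,h:A\to\mathbb R$ and $b>0$,*
$$\mathbf E_Z\big[\min\{b,\ r_f(x_h(Z),Z)\}\big]\le(1+\lambda b)\,D(h,f).\tag{3}$$
*Consequently,*
$$D(f,h)\le\big(1+\lambda\operatorname{osc}(f-h)\big)\,D(h,f).\tag{4}$$

*Proof.* By (1), $r_f(x_h(z),z)\le\operatorname{osc}(f-h)$, so (4) follows from (3). To prove (3), assume $|A|\ge2$. The cells $C_x=\{z:r_h(x,z)=0\}$ partition $\mathbb R^d$ up to a null set. By Fubini's theorem, it suffices to compare the integrals of the two sides along each line parallel to $u_x$, inside $C_x$.

Fix $x$, write $u=u_x$, and fix such a line. For $y\ne x$, the function $h(x)-h(y)+\langle z,x-y\rangle$ has slope at least $1$ in direction $u$. The line therefore meets $C_x$ in a half-line $\{z_s=z_0+su:s\ge0\}$. Define
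$$\psi(s)=r_f(x,z_s),\qquad\chi(s)=r_h(x_f(z_s),z_s).$$
We must show that
$$\int_0^\infty\min\{b,\psi(s)\}\,p(z_s)\,ds\le(1+\lambda b)\int_0^\infty\chi(s)\,p(z_s)\,ds .$$

The function $\psi$ is the maximum of $0$ and finitely many affine functions of slope at most $-1$. If it vanishes on $[0,\infty)$, there is nothing to prove. Otherwise
$$\psi(s)=\sum_{i=1}^J\nu_i(\tau_i-s)^+,\qquad 0<\tau_1<\dots<\tau_J,\quad\nu_i>0,\quad\nu_J\ge1 .$$
It follows that
$$\min\{b,\psi(s)\}\le\sum_i\nu_i\min\{b,(\tau_i-s)^+\}.\tag{5}$$
Indeed, if $\tau_J-s\ge b$, the last term is at least $b$. Otherwise no term is truncated.

Now let $s>0$ differ from every $\tau_i$, and let $y=x_f(z_s)$. Then $-\psi'(s)=\langle u,x-y\rangle$. Since $z_0$ and $z_s$ lie in $C_x$,
$$\chi(s)=\big[h(x)-h(y)+\langle z_0,x-y\rangle\big]+s\langle u,x-y\rangle\ \ge\ -s\psi'(s)=\sum_i\nu_i\,s\,\mathbf 1\{s<\tau_i\}.\tag{6}$$

By (5) and (6), it remains to show, for every $\tau>0$, that
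$$\int_0^\tau F(s)\,p(z_s)\,ds\ge0,\qquad\text{where }F(s)=(1+\lambda b)s-\min\{b,\tau-s\}.$$
The function $F$ is increasing and has a zero $s^*\in(0,\tau)$. By smoothness, $e^{\lambda s}p(z_s)$ is nondecreasing. Hence
$$\int_0^\tau F(s)\,p(z_s)\,ds\ge e^{\lambda s^*}p(z_{s^*})\int_0^\tau F(s)e^{-\lambda s}ds .$$
Integration by parts gives $\lambda\int_0^\tau se^{-\lambda s}ds=\int_0^\tau e^{-\lambda s}ds-\tau e^{-\lambda\tau}$. Therefore
$$
\begin{aligned}
\int_0^\tau F(s)e^{-\lambda s}ds
&=\int_0^\tau\big(s+b-\min\{b,\tau-s\}\big)e^{-\lambda s}ds-b\tau e^{-\lambda\tau}\\
&\ge e^{-\lambda\tau}\int_0^\tau\big(s-\min\{b,\tau-s\}\big)\,ds\\
&\ge e^{-\lambda\tau}\int_0^\tau(2s-\tau)\,ds=0 .
\end{aligned}
$$
The first inequality holds because $s+b-\min\{b,\tau-s\}\ge0$. $\square$

The next lemma shows that averaging $m$ samples makes the sampling error a vanishing fraction of the gap.

**Lemma 3.** *Let the instance also be $B$-bounded, and let $\bar Q$ be the average of $Q_\xi$ over $m$ independent scenarios. Then*
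$$\mathbf E[D(\mu,\bar Q)]\le\frac{(1+\kappa)^2e^\kappa}{m}\,\bar g .$$

*Proof.* Let $\Phi(f)=\mathbf E_Z\max_x\{f(x)+\langle Z,x\rangle\}$. This function is convex and Lipschitz on $\mathbb R^A$. Since the maximizer is almost surely unique, $\Phi$ is differentiable, and $\nabla\Phi(f)$ is the law of $x_f(Z)$. Thus
$$D(h,f)=\Phi(h)-\Phi(f)-\langle\nabla\Phi(f),h-f\rangle.\tag{7}$$

By Alexandrov's theorem [11], a finite convex function has a second-order Taylor expansion at almost every point. Fix such a point $f$. There is then a quadratic form $q$ with $D(f+sv,f)/s^2\to q(v)$ as $s\downarrow0$, for every $v$.

Let $\operatorname{osc}(v)\le B$, and put $\varphi(s)=D(f+sv,f)/s^2$ for $s>0$. By (7),
$$s\,\frac{d}{ds}D(f+sv,f)=D(f+sv,f)+D(f,f+sv),$$
so that $s^3\varphi'(s)=D(f,f+sv)-D(f+sv,f)$. Applying (4) in both orders yields
$$-\frac{\kappa}{1+\kappa s}\,\varphi(s)\le\varphi'(s)\le\kappa\,\varphi(s).$$
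Hence $(1+\kappa s)\varphi(s)$ is nondecreasing and $e^{-\kappa s}\varphi(s)$ is nonincreasing. Comparing $s=1$ with $s\downarrow0$ gives
$$\frac{q(v)}{1+\kappa}\le D(f+v,f)\le e^\kappa q(v).\tag{8}$$

Now take $v=Q_\xi-\mu$ and $\bar v=\bar Q-\mu$. Both have mean zero and oscillation at most $B$. Since $q$ is a quadratic form and the samples are independent, $\mathbf E[q(\bar v)]=\mathbf E[q(v)]/m$. By (7) and (8),
$$\mathbf E[\Phi(f+\bar v)]-\Phi(f)\le\frac{(1+\kappa)e^\kappa}{m}\big(\mathbf E[\Phi(f+v)]-\Phi(f)\big).$$
This holds for almost every $f$. Both sides are continuous in $f$, so it holds at $f=\mu$. By (2) and (7), it then reads $\mathbf E[D(\bar Q,\mu)]\le(1+\kappa)e^\kappa\bar g/m$. A final use of (4) completes the proof. $\square$

Smoothness also keeps the shortlists small.

**Lemma 4.** *For every scenario $\xi$ and $\theta\ge0$, $\mathbf E_Z|\mathrm{SHORTLIST}(\xi,\theta)|\le e^{\lambda\theta}$.*

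*Proof.* Let $h=Q_\xi$, and let $C_x$ be the cells of Lemma 2. If $r_h(x,z)\le\theta$, then $z+\theta u_x\in C_x$. Since $p(z)\le e^{\lambda\theta}p(z+\theta u_x)$, decision $x$ is listed with probability at most $e^{\lambda\theta}\Pr(Z\in C_x)$. Summing over $x$ gives the result. $\square$

**Lemma 5.** *If the instance is also $B$-bounded, the decision $a$ of $\mathrm{CH}(j)$ satisfies $\mathbf E[\delta(a)]\le(7+6\kappa/j)\,\bar g$.*

*Proof.* Condition on $Z$ and $\xi_0$, and put $\psi=\delta(x_0)\le B$ and $\bar\psi=\min\{b,\psi\}$. Given also $y$, the variables $X_i=V_{\xi_i}(y)-V_{\xi_i}(x_0)$ are independent, have mean $\psi-\delta(y)$, and lie in an interval of length $B$. They satisfy $X_i\le\ell(x_0,\xi_i)\le B$.

Call it a *bad switch* if the test in line 4 succeeds although $\delta(y)\ge\psi$. Success requires an index $i$ with $X_i>b$ and $\sum_{i'\ne i}X_{i'}>mb-B\ge mb/2$. Markov's inequality for $\ell(x_0,\xi_i)$ gives
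$$\Pr(X_i>b)\le\min\{1,(g+\psi)/b\}\le(g+\bar\psi)/b .$$
By independence and Hoeffding's inequality, a bad switch has probability at most
$$m\cdot\frac{g+\bar\psi}{b}\cdot e^{-m/(2j^2)}\le\frac{g+\bar\psi}{B}.$$
Since $\delta(y)\le2B$, bad switches contribute at most $2(g+\bar\psi)$ to the expectation of $\delta(a)$.

In every other outcome, $\delta(a)\le\psi$. We bound the contribution of these outcomes in three cases.

- If $x^*\notin L$, it is at most $B$.
- If $\psi\le3b$, it is at most $3\bar\psi$.
- If $x^*\in L$ and $\psi>3b$, median elimination gives $\delta(y)\le b$ except with probability at most $1/j$. The $X_i$ then have mean above $2b$, and the test fails with probability at most $e^{-2m/j^2}\le1/j$. The contribution is at most $b+2B/j=3\bar\psi$.

Altogether,
$$\mathbf E[\delta(a)\mid Z,\xi_0]\le2g+5\bar\psi+B\,\mathbf 1\{x^*\notin L\}.$$
Now average over $Z$ and $\xi_0$. By (2) and (3), $\mathbf E[\bar\psi]\le(1+\lambda b)\bar g=(1+\kappa/j)\bar g$. By Markov's inequality,
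$$B\Pr(x^*\notin L)=B\Pr(\ell(x^*,\xi_0)>\theta)\le B\bar g/\theta=(\kappa/j)\,\bar g .$$
Adding the three terms proves the lemma. $\square$

*Bounding Expected Losses.* The main result follows by summing over the steps.

**Theorem 1.** *Consider a $\lambda$-smooth, $B$-bounded instance, and let $\kappa=\lambda B$.*

*(a) Algorithm $\mathrm C_1$ performs one optimization per step and satisfies*
$$\mathrm{Loss}\le(2+\kappa)\,G .$$

*(b) Algorithm $\mathrm{PE}(m)$ performs at most $1+(k+m)e^\kappa$ optimizations per step in expectation and satisfies*
$$\mathrm{Loss}\le\Big(1+\frac{(1+\kappa)^2e^\kappa}{m}\Big)G .$$
*The same loss bound holds for algorithm E with $m$ samples.*

*(c) For $1\le j\le\kappa$, algorithm $\mathrm{CH}(j)$ performs $O(ke^{2j})$ optimizations per step in expectation and satisfies*
$$\mathrm{Loss}\le(8+6\kappa/j)\,G .$$

*Proof.* By Lemma 1, it suffices to compare $\mathbf E[\delta_t(a_t)\mid\mathcal F_t]$ with $\bar g$ at each history.

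For (a), this quantity is $\mathbf E[D(\mu,Q_\xi)]$, which is at most $(1+\kappa)\bar g$ by (2) and (4).

For (b), algorithm E returns $x_{\bar Q}(Z)$. By (1), this decision has local loss at most $B$ in scenario $\xi_0$, so PE returns it as well. Lemma 3 bounds the loss, and Lemma 4 bounds the cost $1+(k+m)|L|$.

For (c), Lemma 5 bounds the loss. Each local loss takes two optimizations, so the cost is $O(|L|(k+j^2\log(2j)))$. Lemma 4 gives $\mathbf E|L|\le e^j$. $\square$

For instance, if $\kappa=O(1)$ and the global anticipatory gap is $o(1)$, then $n$ optimizations in total give the $o(1)$ loss for which [5] uses order $nK\log(nK)$. Part (a) also extends to unbounded instances.

**Corollary 1.** *On a $\lambda$-smooth instance, algorithm $\mathrm C_1$ satisfies, for every $b>0$,*
$$\mathrm{Loss}\le(2+\lambda b)\,G+\sum_{t=1}^n\mathbf E\big[(o_t-b)^+\big],$$
*where $o_t=\operatorname{osc}(Q_\xi-\mu)$ at step $t$. If $\mathbf E[o_t^2]\le\sigma^2$ for all $t$, then $\mathrm{Loss}\le2G+\sigma\sqrt{\lambda nG}$.*

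*Proof.* By (1), $\delta_t(a_t)\le\min\{b,\delta_t(a_t)\}+(o_t-b)^+$. The first claim follows from (2), (3), and Lemma 1. For the second, use $(o-b)^+\le o^2/(4b)$ and take the infimum over $b$. $\square$

## 5 A Matching Lower Bound

An algorithm is *black-box* if it learns about later profits only through optimizations. It sees the current decisions and their profits, and it may inspect scenarios. It may even choose the scenario and alter the current profits passed to an optimization. All algorithms in this paper are black-box.

**Theorem 2.** *Let $B,\lambda>0$ and $\mathcal O\ge1$. Suppose that, on every $\lambda$-smooth, $B$-bounded instance with $k=1$, a black-box algorithm performs at most $\mathcal O$ optimizations per step in expectation and satisfies $\mathrm{Loss}\le\rho G$. Then*
$$\rho\ge\max\Big\{1,\ \frac{\kappa}{20\,(5+\ln\mathcal O)}\Big\}.$$

*Proof.* We have $\rho\ge1$ because $\mathrm{Loss}\ge G$ and some instance has $G>0$. An example is the coin instance of Section 1, with profit $B/2$ and exponential noise.

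Let $K=\lceil48\mathcal O\rceil$ and $N=\lceil20\mathcal O\rceil$, and consider two steps. The first offers $K$ decisions with base profit $0$ and independent exponential noise of mean $1/\lambda$. The second reveals a uniform label $Y\in\{1,\dots,N\}$. It offers one decision, with vector $0$ and profit $T(a_1,Y)\in\{0,B/2\}$. For every table $T$, this instance is $\lambda$-smooth and $B$-bounded.

Draw a table $T_0$ with independent uniform entries. Obtain $T$ by overwriting a uniformly random row $x^\circ$ with $B/2$. The local loss of $x^\circ$ is at most $\max_xZ_x$. Hence, for every resulting table,
$$G\le\mathbf E\big[\max_xZ_x\big]=H_K/\lambda,$$
where the harmonic number satisfies $H_K\le5+\ln\mathcal O$.

An optimization at step 1 can be answered by reading entries of one column. Read the permitted rows in decreasing order of current profit, stop at the first entry equal to $B/2$, and return the best row read. Given the past, each new entry equals $B/2$ with probability at least $1/2$. The number $P$ of distinct entries read during step 1 therefore has $\mathbf E[P]\le2\mathcal O$, and $\Pr(P>16\mathcal O)\le1/8$.

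Run the algorithm on $T_0$ with the same random choices, halting it before it reads more than $16\mathcal O$ entries. Let $S$ contain the rows it reads and its output, if any. This set is independent of $x^\circ$ and has at most $17\mathcal O$ elements. The runs on $T$ and $T_0$ agree until row $x^\circ$ is read. So $a_1=x^\circ$ implies that $P>16\mathcal O$ or $x^\circ\in S$, and
$$\Pr(a_1=x^\circ)\le\frac18+\frac{17}{48}<\frac12 .$$

The true label $Y$ is independent of step 1, so entry $(a_1,Y)$ has been read with probability at most $\mathbf E[P]/N\le1/10$. With probability at least $2/5$, this entry is thus unread and outside row $x^\circ$. In that case it is $0$ with probability $1/2$.

The offline optimum earns at least $B/2$, while the algorithm earns at most $T(a_1,Y)+\max_xZ_x$. On average over the tables, and hence for some table,
$$\mathrm{Loss}\ge B/10-H_K/\lambda .$$
Therefore $2\rho\ge\rho+1\ge\kappa/(10H_K)$. $\square$

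**Corollary 2.** *On $\lambda$-smooth, $B$-bounded instances with $k=1$, the best factor $\rho$ achievable by a black-box algorithm with $\mathcal O\ge1$ expected optimizations per step is*
$$\Theta\Big(1+\frac{\kappa}{\log(2\mathcal O)}\Big).$$

*Proof.* Theorem 2 gives the lower bound. If $\kappa<1$ or $\mathcal O$ is below a suitable absolute constant, use Theorem 1(a). Otherwise use Theorem 1(c) with $j=\min\{\kappa,\frac14\ln\mathcal O\}$. $\square$

The exponential dependence on $\kappa$ in Theorem 1(b) is thus unavoidable. Moreover, without noise, the same construction gives $G=0$ and $\mathrm{Loss}\ge B/10$. Boundedness alone therefore cannot support a finite factor with a budget independent of $K$.

## 6 The Expectation Algorithm Revisited

This section drops smoothness. The dependence on $K$ then remains, but the dependence on $n$ can still be removed by stopping early. A decision with small expected local loss rarely shows a large one, so discarding decisions only after observed losses makes the error proportional to the gap.

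*Racing Expectation* (RE): For $\varepsilon\in(0,1]$, let $M=\lceil110\,\varepsilon^{-2}\ln(4K/\varepsilon)\rceil$.

```
CHOOSEDECISION-RE(ε, m)
1  ξ0 ← GETSAMPLE;  L ← SHORTLIST(ξ0, B)
2  for at most m rounds, while |L| > 1
3     ξ ← GETSAMPLE;  U ← uniform in [0, 2B]
4     give a fault to each x ∈ L with ℓ(x, ξ) > U
5     remove from L the decisions with M faults
6  if L is empty then return a decision removed in the last round
7  else return the x ∈ L with the least total local loss
```

**Theorem 3.** *On a $B$-bounded instance, algorithm RE satisfies*
$$\mathrm{Loss}\le(1+\varepsilon)\,G+\sum_{t=1}^n\mathbf E\sum_{x\in A_t}\delta_t(x)\,e^{-2m\delta_t(x)^2/B^2}.$$
*Given $(\mathcal F_t,Z_t)$, its expected number of optimizations at step $t$ is at most*
$$1+kK+\min\Big\{m(K+1),\ 6BM\sum_{x\ne x^*}\frac1{\Delta_t(x)}\Big\}.$$
*If at every step all decisions but one have $\Delta_t(x)\ge\gamma>0$, one may take $m=\infty$. Then $\mathrm{Loss}\le(1+\varepsilon)G$, with $O(kK+KMB/\gamma)$ expected optimizations per step.*

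*Proof.* Condition on $\mathcal F_t$, $Z_t$, and $\xi_0$. By (1), the shortlist contains $x^*$ and its local losses lie in $[0,2B]$. A listed decision $x$ therefore receives a fault with probability $\Delta(x)/(2B)$, independently across rounds. Extend the rounds indefinitely, and let $T_x$ be the round of its $M$-th fault. Then $\mathbf E[T_x]=2BM/\Delta(x)$.

There are at most $\sum_{x\ne x^*}T_x$ rounds. Each round takes one optimization, plus one per surviving decision. The race thus costs at most $3\sum_{x\ne x^*}T_x$, and also at most $m(K+1)$. This proves the cost bound.

A decision $x\ne x^*$ can be returned in two ways. In the first, both $x$ and $x^*$ survive $m$ rounds, and the total local loss of $x$ is no larger. By Hoeffding's inequality, this has probability at most $e^{-2m\delta(x)^2/B^2}$. It cannot happen when $m=\infty$.

In the second, $x^*$ is removed, so that $T_{x^*}$ is finite and $T_{x^*}\le T_x$. This has probability zero if $g=0$, so assume $g>0$. The decisions with $\Delta(x)\le(1+\varepsilon/2)g$ together contribute at most $\varepsilon g/2$ to the expectation of $\delta(a)$. For any other listed decision, write $\Delta(x)=e^{2s}g$. Then $s\ge\varepsilon/5$ and $e^{-s}\mathbf E[T_{x^*}]=e^s\mathbf E[T_x]$.

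For a sum $T$ of $M$ independent, identically distributed geometric variables, the quantity $e^{-M(c-1-\ln c)}$ bounds $\Pr(T\ge c\,\mathbf E[T])$ when $c\ge1$ and $\Pr(T\le c\,\mathbf E[T])$ when $0<c\le1$ [13]. Moreover,
$$e^s-1-s\ \ge\ e^{-s}-1+s\ \ge\ \frac{s^2}{2+s}\ \ge\ \frac{s\varepsilon}{11}.$$
The event $T_{x^*}\le T_x$ implies $T_{x^*}\le e^{-s}\mathbf E[T_{x^*}]$ or $T_x\ge e^s\mathbf E[T_x]$. Since $M\ge44/\varepsilon$,
$$\Delta(x)\Pr(T_{x^*}\le T_x)\le2g\,e^{2s-Ms\varepsilon/11}\le2g\,e^{-Ms\varepsilon/22}\le2g\,e^{-M\varepsilon^2/110}\le\frac{\varepsilon g}{2K}.$$
Summing over $x$ and applying Lemma 1 gives the loss bound. Under the last hypothesis, every $T_x$ with $x\ne x^*$ has finite mean, so the race ends almost surely when $m=\infty$. $\square$

The sum in Theorem 3 has the form of the sampling term in Theorem 1 of [5]. Under the last hypothesis, racing replaces it by $\varepsilon G$ and replaces $\log(nK)$ by $\log K$ in the cost, for fixed $\varepsilon$ and $B/\gamma$. When $G=0$, the loss is then exactly zero.

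## 7 Assignment with Overflow Penalties

This section illustrates the parameters. At each step, $k$ requests of size at most $1$ must each be assigned to one of $N$ servers. Sizes, base profits, and server capacities may have any joint distribution with integrable profits. Each request–server pair earns an additional independent exponential profit of mean $\beta$. A final step charges $c$ per unit of load above capacity.

The instance is $(k/\beta)$-smooth. Changing one decision leaves all later decisions feasible and changes the penalty by at most $kc$. Hence $Q_\xi(x)-Q_\xi(y)$ is within $kc$ of $w_t(x)-w_t(y)$ in every scenario, and the instance is $2kc$-bounded. Theorem 1(a) gives
$$\mathrm{Loss}\le\big(2+2k^2c/\beta\big)\,G$$
with one optimization per step, for every horizon and any number of servers. Algorithm E would need $N^k$ optimizations to process a single sample.

## 8 Related Work

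The framework, the expectation and consensus algorithms, and the decomposition into local losses are taken from [5]. The regret algorithm of that paper avoids the factor $K$ through a problem-specific estimate of local losses, which Theorem 1 does not need. The anticipatory gap is due to Mercier and Van Hentenryck [17]. Vera and Banerjee [20] developed the decomposition into compensated coupling. Sinclair et al. [19] bound the loss against the best online policy by terms measured on visited states only. Besbes, Kanoria, and Kumar [6] show that E, under the name RAMS, inherits the guarantees of other allocation algorithms up to a sampling error. Guarantees from a single scenario are known for specific problem classes, including problems with finitely many request types [3], spatial matching [8], and fair allocation [21]. We know of no earlier generic bound on the loss by a multiple of the gap with a budget independent of $n$ and $K$.

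Several tools are borrowed. Fresh independent profit shocks are standard in dynamic discrete choice [18], and random objective coefficients underlie the smoothed analysis of discrete optimization [4]. The factor $2$ for one sample recalls the nearest-neighbor bound of Cover and Hart [9]. The shift in Lemma 4 is the argument Kalai and Vempala [14] use for exponential perturbations. The divergence (7) appears in the analysis of perturbed leaders [1], and the passage from a differential inequality to (8) follows generalized self-concordance [2]. Algorithm RE combines racing [16] with the stopping rule of Dagum et al. [10], and selection with relative precision is also studied in [7]. The main new ingredient is Lemma 2, together with its use in comparing the sampling error with the anticipatory gap.

## 9 Conclusion

This paper showed that the sampling error of anticipatory algorithms can be charged to the anticipatory gap. On $\lambda$-smooth, $B$-bounded instances, one optimization per step loses at most $(2+\lambda B)G$, and an expected budget independent of $n$ and $K$ brings the factor down to $1+\varepsilon$. For $k=1$, the best black-box factor is determined up to constants for every budget. These results do not reduce the gap itself, which may exceed the loss of the best online algorithm. Whether similar bounds hold when a request keeps the same random weight while it waits is left open.
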